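\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Ranking Without Seeing the Stock: Optimal Regret for Adversarial Sleeping Bandits with Multiple Plays and Hidden Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies sleeping bandits with multiple plays when the available set is not shown to the learner. At each of $T$ time steps the learner ranks $N$ arms. The first $k$ available arms are played, and only those arms and their adversarial losses are reported. For independent arm availabilities with unknown probabilities, we give an $\bigO(N\log N)$-time-per-step algorithm with regret at most $68\sqrt{kNT}$ against policies that do see the available set. This is minimax optimal up to the constant. For arbitrarily correlated arms we obtain $\bigO(\sqrt{kNT\log(eN/k)})$. If losses may depend on the available set, however, hiding that set forces regret $T^{1-\bigO(1/\log N)}$ against the best ranking, for all $k\le\sqrt N$ and $T\le 2^{\sqrt N}$.
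\end{abstract}

\section{Introduction}

A large recommendation system usually works in stages: a cheap candidate generator narrows down the catalogue, and a more expensive model orders what remains \cite{covington}. The generator has to follow changing tastes, and some of its items are out of stock at any given request. Yuan, Woon and Coba \cite{yuan} modelled this task as an adversarial sleeping bandit with multiple plays. Each of $N$ arms is available independently with an unknown probability, and the learner sees the available set and picks $k$ arms from it. They gave a regret bound of $\bigO(kN^2\sqrt{T\log T})$.

The best policy in their model is one fixed list followed by a filter that skips unavailable items. Their learner has a different form. It reads the whole inventory before it chooses, and it averages over possible inventories to compute its importance weights. We ask whether the learner can also be just a list in front of a filter, with no access to the inventory.

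Earlier work on adversarial losses with i.i.d.\ availability relies on that access. For $k=1$, the rate in $T$ went from $T^{4/5}$ \cite{kanade} to $T^{2/3}$ \cite{neuvalko}. Saha, Gaillard and Valko \cite{saha} then obtained $\widetilde\bigO(N^2\sqrt T)$ for independent arms, and Schneider and Zimmert \cite{schneider} obtained $\widetilde\bigO(\sqrt{NT})$ for any availability distribution. For general $k$, results on linear contextual bandits give $\widetilde\bigO(kN\sqrt T)$ in exponential time \cite{liu} and $\widetilde\bigO((kN)^{3/2}\sqrt T)$ in polynomial time \cite{vanerven}, after rescaling the losses. All of these algorithms use the observed available sets. Learning an order for a greedy procedure has also been studied, with stochastic weights and a known constraint \cite{kveton}. When every arm is always available, the optimal rate is $\sqrt{kNT}$ \cite{audibert,toprank}.

To our knowledge, hidden availability has not been studied in this model. Our contributions are as follows.
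1) Under the assumptions of \cite{yuan}, a learner that only submits lists achieves regret $68\sqrt{kNT}$ (Theorem~\ref{thm:main}). This matches the lower bound without sleeping. It improves on each of the sleeping bandit bounds above for independent arms, including at $k=1$, while using less information.
2) For any availability distribution, a simpler version achieves $2\sqrt{kNT\ln(eN/k)}+2N$ (Theorem~\ref{thm:general}). The filter may even be an unknown random matroid.
3) Both results need the assumption of \cite{yuan} that losses are independent of the available set. Without it, a learner that sees the set still has regret $\mathrm{poly}(N)\sqrt T$ against the best list, but a learner that does not can have nearly linear regret over superpolynomial horizons (Theorem~\ref{thm:lower}).

\section{Motivation and Problem Setup}

Checking availability can require a call to a supplier. It is then natural to go down a list and stop once $k$ items have been confirmed. The same situation arises when lists are computed in advance and filtered at serving time. In both cases the generator learns nothing about the items below the stopping point.

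\textbf{Problem setup:} The numbers $1\le k\le N$ and $T$ are known. At step $t$ the learner submits a \emph{list}, that is, an ordering of $[N]=\{1,\dots,N\}$. The environment draws an available set $S_t\subseteq[N]$, and the set $\Omega_t$ of the first $\min\{k,|S_t|\}$ available arms is \emph{played}. The learner observes only $\Omega_t$ and the losses $\ell_t(i)\in[0,1]$ for $i\in\Omega_t$. An arm is \emph{reached} if fewer than $k$ available arms precede it. The learner can tell which arms were reached, and a reached arm is played exactly when it is available.

\textbf{Assumptions:} The two assumptions below are those of \cite{yuan}.
\begin{itemize}
\item[(A1)] The losses are arbitrary but fixed in advance, and the sets $S_t$ are i.i.d.\ from an unknown distribution.
\item[(A2)] The events $\{i\in S_t\}$, $i\in[N]$, are independent, with unknown probabilities $a_i\in[0,1]$.
\end{itemize}
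We keep their benchmark as well. The regret is
\begin{equation}\label{eq:regret}
R_T=\max_\pi\ \E\Big[\sum_{t=1}^T\sum_{i\in\Omega_t}\ell_t(i)-\sum_{t=1}^T\sum_{i\in\pi(S_t)}\ell_t(i)\Big],
\end{equation}
where $\pi$ ranges over all maps with $\pi(S)\subseteq S$ and $|\pi(S)|=\min\{k,|S|\}$.

The algorithm of \cite{yuan} does not carry over, even with known $a_i$, because no random list realizes its sampling rule. Take $k=2$ and weights $(2,2,1,1)$. The rule plays arm~1 with probability $1$ on $\{1,3,4\}$, with probability $4/5$ on each of $\{1,2,3\}$ and $\{1,2,4\}$, and with probability $2/3$ on $\{1,2,3,4\}$. A random list matching the first value never puts arm~1 behind both 3 and 4. The events ``behind 2 and 3'' and ``behind 2 and 4'' are then disjoint and have probability $1/5$ each. So arm~1 is in the top two with probability at most $3/5<2/3$.

\section{Algorithm}

\begin{algorithm}[ht]
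\caption{Ranking by discounted held losses}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} rate $\eta$, tail function $\psi$ with $f=-\psi'$, noise levels $g_0(i)>0$, switch $b\in\{0,1\}$.
\STATE \textbf{Initialization:} $\kappa=1+b$, and $L_0(i)=0$ for all $i$.
\FOR{$t=1,2,\dots$}
\FOR{$i\in[N]$}
\IF{$i$ has not yet been played by this algorithm}
\STATE $z_t(i)=v_t(i)=0$.
\ELSE
\STATE Let $s$ be the last step at which $i$ was played, and $d=f\big(\xi_s(i)+\kappa(t-s)\big)/f\big(\xi_s(i)\big)$.
\STATE $z_t(i)=d\,\ell_s(i)$ and $v_t(i)=b\,(1-d)$.
\ENDIF
\STATE $L_t(i)=L_{t-1}(i)+z_t(i)$ and $g_t(i)=g_{t-1}(i)\,e^{\eta v_t(i)}$.
\STATE Draw $U_t(i)$ uniformly from $(0,1)$ and set $\xi_t(i)=\psi^{-1}\big(U_t(i)/g_t(i)\big)$.
\ENDFOR
\STATE List the arms by increasing score $L_t(i)-\xi_t(i)$. Observe $\Omega_t$ and its losses.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
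\caption{Calibration}\label{alg:cal}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $n=\lceil N/k\rceil$, $C=[N]$, and $G_i=0$ for all $i$.
\FOR{$2n$ steps}
\STATE Submit a list in which the arms of $C$ come first.
\STATE For each reached $i\in C$, increase $G_i$ by one. Remove $i$ from $C$ if it was played or if $G_i=n$.
\ENDFOR
\RETURN $G_1,\dots,G_N$
\end{algorithmic}
\end{algorithm}

The method is shown in Algorithm~\ref{alg:main}. We use it in two configurations.
\begin{itemize}
\item[(I)] \emph{Independent arms.} Run Algorithm~\ref{alg:cal} first. Then take
\[
\psi(x)=(e^{\eta x/4}-1)^{-4}\ \ (x>0),\qquad g_0(i)=G_i/n,\qquad b=1,\qquad \eta=\sqrt{k/(5NT)}.
\]
\item[(II)] \emph{Any distribution.} Take $\psi(x)=e^{-\eta x}$, $g_0(i)=1$, $b=0$ and $\eta=\sqrt{k\ln(eN/k)/(NT)}$. Here the noise is exponential and $z_t(i)=e^{-\eta(t-s)}\ell_s(i)$.
\end{itemize}

The algorithm is a form of Follow the Perturbed Leader \cite{kalai}. The idea of repeating an arm's last observed loss comes from the Counting Asleep Times estimator of Neu and Valko \cite{neuvalko}. If an arm is observed with a constant probability $q$, each observation is held for $1/q$ steps on average, which is the right importance weight. They use this device on its own when the losses of all available arms are revealed. For semi-bandit feedback they combine it with geometric resampling \cite{neubartok} on the observed set and obtain the rate $T^{2/3}$.

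In our setting the probability of playing an arm changes over time, and the learner can neither compute it nor simulate it. The discount $d$ deals with this. Every score moves by at most one per step. So a draw of the noise and the inventory that plays arm $i$ with margin $\kappa h$ would still play it $h$ steps later. The ratio of densities in Step~8 turns each play into an unbiased estimate of the probability of such a margin, wherever the hidden cutoff lies. As a result $L_t(i)$ never overestimates in expectation, the property that also drives implicit exploration \cite{kocak}. The cost of discounting is governed by the hazard rate of the noise, as the variance is in \cite{abernethy}.

Exponential noise costs a logarithm, since the largest of many perturbations is large. Polynomial tails are known to avoid this for ordinary bandits \cite{honda}, and the tail in (I) is polynomial up to the scale $1/\eta$. Hidden availability calls for two more ingredients. First, rarely available arms need more noise, and Algorithm~\ref{alg:cal} sets the level from a single waiting time per arm. Second, arms far down the list wait so long that their losses are discounted too heavily. The algorithm therefore spends the discounted part $1-d$ on raising that arm's noise level, which slows its later discounting.

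\textbf{Time complexity of Algorithm~\ref{alg:main}:} The functions $f$ and $\psi^{-1}$ have closed forms. A step takes $\bigO(N)$ evaluations and one sort, so $\bigO(N\log N)$ time, and the algorithm stores $\bigO(N)$ numbers.

\section{Theoretical Results}

\begin{theorem}\label{thm:main}
Under (A1) and (A2), configuration (I) satisfies $R_T\le 68\sqrt{kNT}$ for all $1\le k\le N$, all $T$ and all $a_1,\dots,a_N$.
\end{theorem}

This rate is optimal. Suppose all arms are always available, $N/k\ge8$ is an integer and $T\ge\max\{k,N/k\}$. Then every algorithm has regret at least $\sqrt{kNT}/(16\sqrt2)$ on some instance \cite[Theorem~2]{toprank}. Setting $a_i=0$ for surplus arms removes the divisibility condition. Hence, for $N\ge 8k$ and such $T$, the minimax regret is $\Theta(\sqrt{kNT})$ whether or not the available sets are shown.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}.}
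We first prove two lemmas that use only (A1) and hold in both configurations. Number the steps of Algorithm~\ref{alg:main} as $1,\dots,T'$, where $T'\le T$. For the analysis, let it continue after $T'$ with zero losses. Write $\E_t$ and $\Prob_t$ for conditioning on everything before step $t$, including the calibration. This conditioning fixes $z_t,v_t,L_t$ and $g_t$.

Under $\Prob_t$, the noise $\xi_t(i)$ is nonnegative and has density $g_t(i)f$ on $[\psi^{-1}(1/g_t(i)),\infty)$. The hazard rate $\lambda=f/\psi$ is
\begin{equation}\label{eq:hazard}
\lambda=\eta\,(1+\psi^{1/4})\ \text{ in (I)},\qquad \lambda=\eta\ \text{ in (II)}.
\end{equation}
In both cases $\lambda$ is nonincreasing and at least $\eta$. Thus $f=\lambda\psi$ is decreasing and $\psi$ is convex. Since $f$ equals $\eta(\psi+\psi^{5/4})$ or $\eta\psi$, it is convex too.

Let $X_t(i,u)=L_t(i)-\psi^{-1}(u/g_t(i))$ be the score as a function of the uniform draw. The derivative of $\psi^{-1}(u/g)$ with respect to $\ln g$ is a value of $1/\lambda$, so it lies in $[0,1/\eta]$. Hence for every $u$,
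\begin{equation}\label{eq:speed}
-b\ \le\ z_t(i)-v_t(i)\ \le\ X_t(i,u)-X_{t-1}(i,u)\ \le\ z_t(i)\ \le\ 1.
\end{equation}

Fix an arm $i$ and a step $t$, and drop $i$ from the notation where possible. Let $y_t=\one(i\in\Omega_t)$. Let $\tau$ be the $k$-th smallest score in $S_t\setminus\{i\}$, with $\tau=\infty$ if that set has fewer than $k$ arms. Put
\[
x=\max\{\psi^{-1}(1/g_t),\ L_t-\tau\}.
\]
Almost surely, $y_t=1$ if and only if $i\in S_t$ and $\xi_t>x$. Let $H_t\in\{1,2,\dots,\infty\}$ be the number of steps from $t$ until the next play of $i$. Define
\[
d_t(h)=\frac{f(\xi_t+\kappa h)}{f(\xi_t)},\qquad
r_h=\E_t\big[\one(i\in S_t)\,g_t\,\psi(x+\kappa h)\big],\qquad
Q_h=\prod_{j=1}^{h-1}(1-r_j).
\]
Thus $r_h=\Prob_t(i\in S_t,\ \xi_t>x+\kappa h)$. Both $r_h$ and $Q_h$ are determined before step $t$. Since $r_hQ_h=Q_h-Q_{h+1}$ and $Q_{h+1}\le Q_h\le Q_1=1$,
\begin{equation}\label{eq:tele}
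\sum_{h\ge1}r_hQ_h\le1,\qquad \sum_{h\ge1}r_{h-1}Q_h\le2.
\end{equation}
Finally, let $c_t=1-d_t(H_t)$ if $y_t=1$ and $t+H_t\le T'$, and let $c_t=0$ otherwise. This is the weight that an observation has lost when the arm is next played.

\begin{lemma}\label{lem:hold}
For every arm, $\E L_{T'}\le\sum_{t\le T'}\ell_t$. Moreover, for every $W\in[1,\infty]$ determined before step $t$,
\begin{equation}\label{eq:cost}
\E_t\big[c_t\one(H_t\le W)\big]\le\sum_{1\le h\le W}(r_{h-1}-r_h)\,Q_h .
\end{equation}
\end{lemma}

\begin{proof}
Given $S_t$ and the noise of the other arms, $x$ is fixed, and
$\int_x^\infty g_tf(\xi)\frac{f(\xi+\kappa h)}{f(\xi)}\,d\xi=g_t\psi(x+\kappa h)$. Therefore
\begin{equation}\label{eq:margin}
\E_t[y_t\,d_t(h)]=r_h\qquad(h\ge0).
\end{equation}

Next, fix any history up to the start of step $t+j$. Evaluate the score functions $X_t$ and $X_{t+j}$ on one fresh draw $(S,U)$ of the available set and the uniforms. With probability at least $r_j$, arm $i$ is available and its score under $X_t$ lies more than $\kappa j$ below its cutoff. By \eqref{eq:speed}, passing to $X_{t+j}$ raises its score by at most $j$ and lowers the cutoff by at most $bj$. So on that event the arm is played under $X_{t+j}$. This shows that $\Prob_{t+j}(y_{t+j}=1)\ge r_j$ for every history. Conditioning step by step gives
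\begin{equation}\label{eq:return}
\Prob_{t+1}(H_t\ge h)\le Q_h .
\end{equation}

A play at step $t$ contributes $\ell_td_t(h)$ to $L$ at step $t+h$, for each $1\le h\le H_t$. By \eqref{eq:return}, \eqref{eq:margin} and \eqref{eq:tele},
\[
\E_t\Big[y_t\sum_{h\ge1}d_t(h)\one(H_t\ge h)\Big]\le\sum_{h\ge1}r_hQ_h\le1,
\]
which proves the first claim. For the second, $d_t$ is nonincreasing and $d_t(0)=1$, so
\[
c_t\one(H_t\le W)\le y_t\sum_{1\le h\le W}\big(d_t(h-1)-d_t(h)\big)\one(H_t\ge h).
\]
Apply \eqref{eq:return} and \eqref{eq:margin} to each term.
\end{proof}

\begin{lemma}\label{lem:regret}
The regret of Algorithm~\ref{alg:main} over its $T'$ steps is at most
\[
\Gamma+N+\kappa\,\E\sum_{i=1}^N\sum_{t\le T'}c_t(i),\qquad\text{where}\quad
\Gamma=\int_0^\infty\min\Big\{k,\ \psi(w)\sum_{i}\Prob(i\in S_1)\,\E g_0(i)\Big\}\,dw .
\]
\end{lemma}

\begin{proof}
For a fresh draw $(S,U)$, define
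\[
\Phi_t=\E_{S,U}\ \min_{\Omega\subseteq S,\ |\Omega|=\min\{k,|S|\}}\ \sum_{i\in\Omega}X_t(i,U(i)).
\]
On the draw $(S_t,U_t)$, the set $\Omega_t$ attains the minimum for $X_t$ and is feasible for $X_{t-1}$. So \eqref{eq:speed} gives
\begin{equation}\label{eq:btl}
\Phi_t-\Phi_{t-1}\ge\E_t\sum_i y_t(i)\big(z_t(i)-v_t(i)\big).
\end{equation}
Fix an arm. At its first play, $z-v=0$. If it is played at $t$ and next at $t+H_t\le T'$, then
\[
z_{t+H_t}-v_{t+H_t}=\ell_t(1-c_t)-bc_t\ge\ell_t-\kappa c_t .
\]
Only its last play has no successor. Hence $\sum_{t\le T'}y_t(z_t-v_t)\ge\sum_{t\le T'}(y_t\ell_t-\kappa c_t)-1$. Summing over arms and using \eqref{eq:btl},
\[
\E\sum_{t\le T'}\sum_{i\in\Omega_t}\ell_t(i)\le\E\Phi_{T'}-\E\Phi_0+N+\kappa\,\E\sum_{i,t}c_t(i).
\]

For a policy $\pi$, put $\mu(i)=\Prob(i\in\pi(S))$. The noise is nonnegative, so Lemma~\ref{lem:hold} gives
\[
\E\Phi_{T'}\le\sum_i\mu(i)\,\E L_{T'}(i)\le\sum_{t\le T'}\sum_i\mu(i)\ell_t(i),
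\]
which is the expected loss of $\pi$. Finally, $-\Phi_0$ is the expected sum of the $\min\{k,|S|\}$ largest initial noises among the available arms. That sum equals $\int_0^\infty\min\{k,M(w)\}\,dw$, where $M(w)$ counts the available arms with noise above $w$. Since $\E M(w)\le\psi(w)\sum_i\Prob(i\in S)\,\E g_0(i)$, Jensen's inequality gives $-\E\Phi_0\le\Gamma$.
\end{proof}

From now on assume (A2) and configuration (I), so $\kappa=2$. Put $\tilde a_i=\max\{a_i,1/n\}$, and note that $N\le nk\le2N$.

\begin{lemma}\label{lem:cal}
The output of Algorithm~\ref{alg:cal} satisfies $1\le G_i\le n$, $\E[a_iG_i]\le1$ and $\E[(\tilde a_iG_i)^{-1/2}]\le2$.
\end{lemma}

\begin{proof}
While $C$ is nonempty, each step either plays $k$ arms of $C$ or reaches every arm of $C$. Each kind of step occurs at most $n$ times, so $C$ is empty at the end. Whether $i$ is reached depends only on the list and on the availability of the other arms. By (A2), each time it is reached it is played with conditional probability $a_i$. So $G_i$ has the law of a geometric variable with parameter $a_i$ truncated at $n$, and $\E[a_iG_i]\le1$.

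For $w<1$ we have $w/\tilde a_i<n$, and so $\Prob(\tilde a_iG_i\le w)\le a_iw/\tilde a_i\le w$. Thus $\tilde a_iG_i$ stochastically dominates a uniform variable on $(0,1)$, and $\E[(\tilde a_iG_i)^{-1/2}]\le\int_0^1w^{-1/2}dw=2$.
\end{proof}

At step $t$, let $p_i=g_t(i)\psi(x)$, with $x$ defined for arm $i$ as above. This is the probability that $i$ beats its cutoff, given the availability and noise of the other arms. Put $\rho_i=(\E_tp_i^2)^{1/2}$.

\begin{lemma}\label{lem:l2}
For every history, $\sum_i\tilde a_i\rho_i\le19k$.
\end{lemma}

\begin{proof}
Let $F_i$ be the distribution function of the score of $i$ under $\Prob_t$, which is continuous, and let $\Lambda=\sum_ia_iF_i$. The number $Z(w)$ of available arms with score at most $w$ is a sum of independent Bernoulli variables with mean $\Lambda(w)$. By the Chernoff bound, $\Prob_t(Z(w)\le k)\le e^{-\Lambda(w)/8}$ whenever $\Lambda(w)\ge2k$.

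Write $\tau_i$ for the cutoff of arm $i$. Then $p_i=F_i(\tau_i)=\int\one(w<\tau_i)\,dF_i(w)$, and $w<\tau_i$ implies $Z(w)\le k$. Minkowski's integral inequality gives
\[
\sum_ia_i\rho_i\le\int\Prob_t\big(Z(w)\le k\big)^{1/2}\,d\Lambda(w)\le2k+\int_0^\infty e^{-u/16}du\le18k .
\]
Since $\rho_i\le1$, replacing $a_i$ by $\tilde a_i$ adds at most $N/n\le k$.
\end{proof}

It remains to bound the total lost weight. For arm $i$ at step $t$, set
\[
W=n\,g_t/g_0=n^2g_t/G_i ,
\]
and call the wait $H_t$ \emph{short} if $H_t\le W$ and \emph{long} otherwise.

\textbf{Short waits.} Define
\[
\omega=\one(i\in S_t)\sum_{1\le h\le W}g_t\,\psi(x+2h-2)\,Q_h .
\]
Then $\E_t\omega\le2$ by \eqref{eq:tele}, and $\omega\le\one(i\in S_t)\,Wp_i$. Because $f$ and $\lambda$ are nonincreasing,
\[
\psi(x+2h-2)-\psi(x+2h)\le2f(x+2h-2)\le2\lambda(x)\,\psi(x+2h-2).
\]
So \eqref{eq:cost} and \eqref{eq:hazard} give
\begin{equation}\label{eq:short1}
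\E_t\big[c_t\one(H_t\le W)\big]\le2\,\E_t[\lambda(x)\omega]\le2\eta\Big(2+\E_t\big[\psi(x)^{1/4}\omega\big]\Big).
\end{equation}
By (A2), $p_i$ is independent of $\one(i\in S_t)$ under $\Prob_t$. Using $\psi(x)=p_i/g_t$,
\[
\E_t[\psi(x)\omega]\le\frac{W}{g_t}\,a_i\rho_i^2=\frac{n^2a_i\rho_i^2}{G_i}\le\frac{(n\tilde a_i\rho_i)^2}{\tilde a_iG_i}.
\]
H\"older's inequality now yields
\[
\E_t\big[\psi(x)^{1/4}\omega\big]\le(\E_t\omega)^{3/4}\big(\E_t[\psi(x)\omega]\big)^{1/4}\le2^{3/4}(n\tilde a_i\rho_i)^{1/2}(\tilde a_iG_i)^{-1/4}.
\]
Sum over $i$ and take expectations. By Cauchy--Schwarz and Lemmas~\ref{lem:cal} and~\ref{lem:l2}, the result is at most $2^{3/4}\sqrt{19nk}\sqrt{2N}\le2^{3/4}\sqrt{76}\,N\le15N$. With \eqref{eq:short1},
\begin{equation}\label{eq:short}
\E\sum_{i,t}c_t(i)\one(\text{short wait})\le34\,\eta NT .
\end{equation}

\textbf{Long waits.} This part holds on every sample path. Consider a play at $t$ with $H=H_t>W$ and $t+H\le T'$, and let $\Delta=\ln(g_{t+H}/g_t)$. Since $f$ is convex, $1-d_t(h)$ is concave in $h$. It vanishes at $h=0$, so it is at least $c_th/H$ for $0\le h\le H$. Therefore
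\[
\Delta=\eta\sum_{h=1}^H\big(1-d_t(h)\big)\ge\frac{\eta Hc_t}{2}\ge\frac{\eta n}{2}\,\frac{g_t}{g_0}\,c_t .
\]
If $\Delta\le1$ we use $\Delta\le2(1-e^{-\Delta})$ in this inequality. If $\Delta>1$ we use $c_t\le1<\Delta$. In either case,
\[
c_t\le\frac{4}{\eta n}\Big(\frac{g_0}{g_t}-\frac{g_0}{g_{t+H}}\Big)+\ln\frac{g_{t+H}}{g_t}.
\]
For one arm the intervals $(t,t+H]$ are disjoint, $g$ is nondecreasing, and $\ln(g_{T'}/g_0)\le\eta T$. So its long waits contribute at most $4/(\eta n)+\eta T$ in total, and
\begin{equation}\label{eq:long}
\sum_{i,t}c_t(i)\one(\text{long wait})\le\frac{4k}{\eta}+\eta NT .
\end{equation}

\textbf{Putting the bounds together.} By Lemma~\ref{lem:cal}, $\sum_ia_i\E g_0(i)\le N/n\le k$. Also $\psi(w)\le(4/(\eta w))^4$. Hence
\[
\Gamma\le k\int_0^\infty\min\{1,(4/(\eta w))^4\}\,dw=\frac{16k}{3\eta}\le\frac{6k}{\eta}.
\]
The calibration costs at most $2nk\le4N$, and this also covers the case $T\le2n$. Lemma~\ref{lem:regret}, \eqref{eq:short} and \eqref{eq:long} give
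\[
R_T\le5N+\frac{14k}{\eta}+70\,\eta NT=5N+28\sqrt5\,\sqrt{kNT}.
\]
If $kT\ge N$, then $N\le\sqrt{kNT}$, and $5+28\sqrt5<68$. If $kT<N$, then $R_T\le kT\le\sqrt{kNT}$. This proves Theorem~\ref{thm:main}. \hfill$\square$

\medskip
Items often go out of stock together. The next result drops (A2).

\begin{theorem}\label{thm:general}
Under (A1) alone, configuration (II) satisfies
\[
R_T\le2\sqrt{kNT\ln(eN/k)}+2N .
\]
The same bound holds if the environment draws hidden i.i.d.\ matroids $\mathcal M_t$ on $[N]$ of rank at most $k$, the played set is the basis found by running the greedy algorithm along the list, and the benchmark is any map from matroids to their bases.
\end{theorem}

The matroid version covers filters that also remove duplicates, or cap the number of items from each brand, or stop after a random number of slots. The learner need not know these rules.

\begin{proof}
Here $\kappa=1$ and $r_{h-1}=e^\eta r_h$. So \eqref{eq:cost} with $W=\infty$ and \eqref{eq:tele} give $\E_tc_t\le e^\eta-1$. Since $k\ln(eN/k)\le N$, we have $\eta\le1$ and $e^\eta-1\le\eta+\eta^2$. Also $\Gamma\le\int_0^\infty\min\{k,Ne^{-\eta w}\}dw=k\ln(eN/k)/\eta$. By Lemma~\ref{lem:regret},
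\[
R_T\le\frac{k\ln(eN/k)}{\eta}+\eta NT+\eta^2NT+N,
\]
and $\eta^2NT=k\ln(eN/k)\le N$. This is the stated bound.

For matroids, let $S_t$ be the set of non-loops of $\mathcal M_t$. Let $\tau$ be the least $w$ such that $i$ is spanned by the other arms of score at most $w$, and $\tau=\infty$ if there is no such $w$. Greedy selects $i\in S_t$ exactly when its score is below $\tau$, and $\tau$ is nondecreasing in the other scores. With $b=0$, these are the only properties of the filter used in Lemma~\ref{lem:hold}. Greedy also returns a basis of minimum total score, and bases have at most $k$ elements. So Lemma~\ref{lem:regret} holds with the minimum in $\Phi_t$ taken over bases.
\end{proof}

We finally examine the independence of losses and availability. Suppose $\ell_t(i)=\ell(i,S_t)$ for a fixed unknown function $\ell$, as when an item's appeal depends on what else is in stock. Weaken the benchmark to the best fixed list, and call the resulting regret $R_T^{\mathrm{list}}$.

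If $S_t$ is revealed, even only after the play, this problem is statistically easy. Run exponential weights over the $N!$ lists with importance-weighted estimates of the arm losses, as in \cite{auer,kale}. The second-moment term is at most $kN$ per step, so $R_T^{\mathrm{list}}\le\sqrt{2kNT\ln N!}$. The known obstacles in that setting are computational \cite{kanadesteinke}. When $S_t$ is hidden, there is an obstacle for learners of any running time.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ be an integer with $B:=\frac{N-k}{e(2k+m)}\ge4$, and let $T\le B^m/4$. There is a known availability distribution satisfying (A2), with all $a_i\in\{1/2,1\}$, such that every learner has
\[
R_T^{\mathrm{list}}\ge2^{-m-2}\,T
\]
for some function $\ell$. In particular, for all sufficiently large $N$, all $k\le\sqrt N$ and all $T\le2^{\sqrt N}$, every learner has $R_T^{\mathrm{list}}\ge\frac1{32}T^{1-3/\log_2N}$ for some $\ell$.
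\end{theorem}

\begin{proof}
We hide a parity, a standard device in statistical query lower bounds \cite{kearns}. Take $k-1$ fillers and one special arm, all always available, and $N-k$ probes, each available with probability $1/2$. Fillers and probes have loss $1/2$. The special arm has loss $|S_t\cap A|\bmod2$, where $A$ is a uniformly random set of $m$ probes chosen once. Exactly $k$ arms are played at each step. Call a step a \emph{hit} if all of $A$ is reached, and let $\beta(\sigma,A)$ be the probability of a hit under the list $\sigma$.

First we show that hits are rare. Fix $\sigma$. The number $D$ of reached probes is stochastically dominated by the number of fair coin tosses needed for $k$ heads. With $\gamma=m/(2k+m)$,
\[
\E\binom Dm\le\gamma^{-m}\,\E(1+\gamma)^D\le\gamma^{-m}\Big(\frac{1+\gamma}{1-\gamma}\Big)^k=\gamma^{-m}\Big(1+\frac mk\Big)^k\le\Big(\frac{e(2k+m)}{m}\Big)^m .
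\]
Dividing by $\binom{N-k}{m}\ge((N-k)/m)^m$ gives
\begin{equation}\label{eq:hit}
\E_A\,\beta(\sigma,A)\le B^{-m}\qquad\text{for every }\sigma .
\end{equation}

Now fix $A$ and $\sigma$. Given the reached arms and their availability, the unreached probes are independent fair coins. So on a step that is not a hit, the special arm's loss is conditionally a fair bit. Hence $\sigma$ has expected loss at least $k/2-\beta(\sigma,A)/2$. The list that starts with the fillers, then $A$, then the special arm, has expected loss $k/2-2^{-m-1}$. The one-step regret of $\sigma$ against the best list is therefore at least $2^{-m-1}-\beta(\sigma,A)/2$. It is also nonnegative.

Consider a reference run in which the special arm's losses are independent fair bits. By the previous paragraph, the true run can be coupled with it so that the lists and reached sets agree up to and including the first hit. In the reference run the lists $\sigma_t$ are independent of $A$. So by \eqref{eq:hit}, a hit occurs before step $t$ with probability at most $TB^{-m}\le1/4$. Averaged over $A$, the true regret at step $t$ is at least
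\[
\E\Big[\one(\text{no hit before }t)\Big(2^{-m-1}-\frac{\beta(\sigma_t,A)}2\Big)\Big]\ge\frac34\,2^{-m-1}-\frac{B^{-m}}2\ge2^{-m-2},
\]
where we used $B^{-m}\le4^{-m}\le2^{-m-2}$. Summing over $t$, some $A$ satisfies the first claim.

For the second claim take $m=\max\{2,\lceil3\log_2(4T)/\log_2N\rceil\}$. For large $N$ we have $m\le\sqrt N$ and $B\ge N^{1/3}\ge4$, so $B^m\ge4T$. Then $2^{-m-2}\ge\frac1{16}(4T)^{-3/\log_2N}\ge\frac1{32}T^{-3/\log_2N}$.
\end{proof}

Even a linear number of plays does not restore a polynomial bound. For $N\ge200$ and $k\le N/100$, take $m=\lfloor N/100\rfloor$, so that $B\ge12$. At $T=12^m/4$, Theorem~\ref{thm:lower} gives $R_T^{\mathrm{list}}\ge\frac18\,3^{m/2}\sqrt T=2^{\Omega(N)}\sqrt T$.

\section{Conclusion and Future Work}

In the model of Yuan, Woon and Coba, a candidate generator does not need to see the inventory. It can submit a list, learn only from the $k$ items that pass the filter, and attain the minimax regret $\Theta(\sqrt{kNT})$ with one sort per step. With correlated availability or an unknown matroid filter, the bound grows by a factor of order $\sqrt{\log(eN/k)}$. Seeing the inventory becomes essential when losses may depend on it.

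We do not know whether the logarithm in Theorem~\ref{thm:general} is necessary. The proof of Theorem~\ref{thm:main} uses independence across arms in the calibration and in the bound for short waits. We have not optimized the constant $68$, and the explicit bound for configuration (II) is smaller at practical values of $N/k$. An empirical comparison of the two configurations is left for future work.

\begin{thebibliography}{99}

\bibitem{covington} P.~Covington, J.~Adams, and E.~Sargin. Deep neural networks for YouTube recommendations. In \emph{RecSys}, 2016.

\bibitem{yuan} J.~Yuan, W.~L. Woon, and L.~Coba. Adversarial sleeping bandit problems with multiple plays: Algorithm and ranking application. arXiv preprint, July 2023.

\bibitem{kanade} V.~Kanade, H.~B. McMahan, and B.~Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. In \emph{AISTATS}, 2009.

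\bibitem{neuvalko} G.~Neu and M.~Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. In \emph{NeurIPS}, 2014.

\bibitem{saha} A.~Saha, P.~Gaillard, and M.~Valko. Improved sleeping bandits with stochastic action sets and adversarial rewards. In \emph{ICML}, 2020.

\bibitem{schneider} J.~Schneider and J.~Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. In \emph{NeurIPS}, 2023. arXiv:2401.01857.

\bibitem{liu} H.~Liu, C.-Y. Wei, and J.~Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. In \emph{NeurIPS}, 2023.

\bibitem{vanerven} T.~van Erven, J.~Mayo, J.~Olkhovskaya, and C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. In \emph{NeurIPS}, 2025. arXiv:2508.11931, revised June 2026.

\bibitem{kveton} B.~Kveton, Z.~Wen, A.~Ashkan, and M.~Valko. Learning to act greedily: Polymatroid semi-bandits. arXiv:1405.7752, 2014.

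\bibitem{audibert} J.-Y. Audibert, S.~Bubeck, and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1):31--45, 2014.

\bibitem{toprank} T.~Lattimore, B.~Kveton, S.~Li, and C.~Szepesv\'ari. TopRank: A practical algorithm for online stochastic ranking. In \emph{NeurIPS}, 2018. arXiv:1806.02248.

\bibitem{kalai} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem{neubartok} G.~Neu and G.~Bart\'ok. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{kocak} T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NeurIPS}, 2014.

\bibitem{abernethy} J.~Abernethy, C.~Lee, and A.~Tewari. Fighting bandits with a new kind of smoothness. In \emph{NeurIPS}, 2015.

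\bibitem{honda} J.~Honda, S.~Ito, and T.~Tsuchiya. Follow-the-Perturbed-Leader achieves best-of-both-worlds for bandit problems. In \emph{ALT}, 2023.

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{kale} S.~Kale, L.~Reyzin, and R.~E. Schapire. Non-stochastic bandit slate problems. In \emph{NeurIPS}, 2010.

\bibitem{kanadesteinke} V.~Kanade and T.~Steinke. Learning hurdles for sleeping experts. \emph{ACM Transactions on Computation Theory}, 6(3), 2014.

\bibitem{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6):983--1006, 1998.

\end{thebibliography}

\end{document}
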